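# On the Optimal Input Spectrum for Regularized LTI System Identification: A High-SNR Threshold for Exponentially Modulated Stationary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal inputs for kernel-based regularization can be computed, but little is known about their form when the kernel is not diagonal. We study the Bayesian $D$- and $A$-optimal periodic inputs for a fixed kernel $P_{jk}=q^{j+k}\kappa_{j-k}$, where $\kappa$ decays exponentially and has a positive spectral density $f$. The model order and the period tend to infinity at a fixed ratio $s$ of input energy to noise variance. Let $\beta$ be the geometric decay rate of the Fourier coefficients of $1/f$. We prove that, for all large $s$, the optimal spectrum has a positive analytic density if $\beta<q$ and consists of finitely many lines if $\beta>q$. In the second case, if $f$ is meromorphic and has no zero of modulus $q$, the number of lines is $(\log s-\nu\log\log s)/\log(\beta/q)+O(1)$, where $\nu$ is the largest multiplicity of a zero of modulus $\beta$. The TC and DC kernels are of the first type. The stable spline kernel changes type when its decay parameter crosses $(3-\sqrt5)/2$. For $D$-optimality and the TC kernel, the number of lines diverges at a finite value of $s$, for which we give upper and lower bounds.

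## 1 Introduction

The kernel-based regularization method (KRM) of Pillonetto & De Nicolao (2010) and Chen et al. (2012) estimates a long impulse response with the help of a kernel that describes its decay and correlation. The standard choices are the stable spline (SS), diagonal correlated (DC) and tuned correlated (TC) kernels. Each is the product of an exponential envelope and a stationary kernel, a class studied by Chen (2018) and Zorzi & Chiuso (2018).

Input design for KRM began with Fujimoto & Sugie (2018) and Fujimoto et al. (2018). Mu & Chen (2018) showed that the power-constrained problem for periodic inputs is convex in the input autocorrelation. They proved that a white spectrum is optimal for diagonal kernels and is not optimal for the TC kernel. Later work describes the inputs that realize a given autocorrelation (Mu et al., 2023a) and gives stationarity conditions and algorithms (Mu et al., 2023b). These results do not describe the spectrum that a correlated kernel selects. The classical Carathéodory argument (Goodwin & Payne, 1977) provides an optimal multisine, but its bound on the number of sinusoids grows with the model order, which in KRM is only a truncation length.

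In this paper, we remove the truncation and determine the type of the optimal spectrum at high signal-to-noise ratio (SNR). We treat the kernels above whose stationary part has a positive analytic spectral density $f$. For all of them the optimal spectrum tends weakly to the white one, and we compute the first correction. Nevertheless, it can be continuous or finitely supported. Apart from a boundary case, the type is decided by comparing the decay of the coefficients of $1/f$ with the decay of the envelope. For meromorphic $f$ without zeros on the boundary circle, we count the lines up to a bounded error.

Two classical ideas are the starting point. One is the equivalence theorem of Kiefer & Wolfowitz (1960) in its Bayesian form (Chaloner & Verdinelli, 1995). The other is Smith's (1971) use of analyticity to prove that an optimal channel input is discrete. In Smith's problem, Dytso et al. (2020) bounded the support size by counting zeros, and its sharp asymptotics are now known (see Fan et al., 2026). There the optimizer is always discrete. Here both alternatives occur, and we separate them by continuing the optimality condition across a circle of singularities.

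Sections 2 and 3 introduce the kernels and the design problem. Section 4 states the main results, and Section 5 applies them to particular kernels. Section 6 concludes. The proofs are in Appendix A and use the lemmas of Appendix B.

## 2 Regularized FIR Estimation and Kernels

Consider the finite impulse response (FIR) model
$$y(t)=\sum_{j=0}^{n-1}\theta_j u(t-1-j)+\xi(t),\qquad t=1,\dots,N,$$
where $\xi$ is white Gaussian noise of variance $\sigma^2$. Let $\Phi$ be the regression matrix. Under the prior $\theta\sim\mathcal N(0,P_n)$, the regularized estimate has the Bayesian mean square error (MSE) matrix
$$\sigma^2(\Phi^T\Phi+\sigma^2P_n^{-1})^{-1}.\tag{1}$$
We take $P_n$ to be the leading block of a fixed infinite kernel $P$. Write $\mathbb T$ for the unit circle. The following assumption holds throughout.

**Assumption 1.** $P_{jk}=q^{j+k}\kappa_{j-k}$ for $j,k\ge0$, where $0<q<1$. The sequence $\kappa$ is real, even and exponentially decaying, and $f(z)=\sum_k\kappa_kz^k$ is positive on $\mathbb T$.

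Put $\lambda=q^2$ and define
$$\frac1f=\sum_k\gamma_kz^k,\qquad \log f=\sum_k\ell_kz^k,\qquad \beta=\limsup_{k\to\infty}|\gamma_k|^{1/k}<1 .$$
If $f$ is meromorphic in $\mathbb C\setminus\{0\}$, then $\beta$ is the largest modulus of a zero of $f$ in $0<|z|<1$, and $\beta=0$ if there is none.

## 3 Problem Formulation

### 3.1 Design Criteria

As in Mu & Chen (2018), let $N\ge n$ and let the input be $N$-periodic with energy $\mathcal E$ per period. Put $s=\mathcal E/\sigma^2$. Let $\mathcal M$ be the set of conjugation-invariant probability measures on $\mathbb T$. For $\mu\in\mathcal M$ put
$$r_k=\int\zeta^kd\mu(\zeta),\qquad T=(r_{j-k})_{j,k\ge0}.$$
By the discrete Fourier transform, $\Phi^T\Phi/\mathcal E$ is the leading $n\times n$ block of $T$ when $\mu$ is the normalized input spectrum. The feasible spectra are the elements of $\mathcal M$ supported on the $N$th roots of unity.

On $\ell^2$, let $R=\operatorname{diag}(q^j)$, $T_f=(\kappa_{j-k})$ and $L=RT_f^{1/2}$, so that $P=LL^T$. Define the trace-class operators
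$$K=L^TTL,\qquad Y=sL(I+sK)^{-1}L^T,$$
and the criteria
$$\mathcal J_1(\mu)=-\log\det(I+sK),\qquad \mathcal J_2(\mu)=\operatorname{Tr}Y .$$
These are the usual infinite-dimensional $D$- and $A$-criteria (Alexanderian et al., 2016).

Let $E_n$ be the projection onto the first $n$ coordinates. Replacing $L$ by $E_nL$ turns $Y/s$ into (1), padded with zeros. Minimizing $\mathcal J_1$ or $\mathcal J_2$ then amounts to minimizing the determinant or the trace of (1).

### 3.2 Problem Statement

Fix $p\in\{1,2\}$. For a matrix $B$ write
$$B(x,y)=\sum_{j,k}B_{jk}x^jy^k,\qquad B[z]=B(z,1/z)=\sum_kd_k(B)z^k .$$
Thus $d_k(B)$ is the sum of the $k$th diagonal. On $\mathbb T$, $Y[z]/s$ is the posterior variance of the frequency response.

**Proposition 1.**

1. $\mathcal J_p$ has a unique minimizer $\mu_s$ in $\mathcal M$, and $\mu_s$ is weakly continuous in $s$.
2. At $\mu_s$, put $X=Y^p$, $c=\int X[z]\,d\mu_s$ and $v(z)=c-X[z]$. Then $v$ is analytic near $\mathbb T$, nonnegative on $\mathbb T$, and zero on $\operatorname{supp}\mu_s$.
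3. Fix $s$ and let $n,N\to\infty$ with $N\ge n$. Any optimal spectra of the finite problems converge weakly to $\mu_s$, and
$$\#\operatorname{supp}\mu_s\le\liminf\operatorname{rank}\Phi\le\limsup\operatorname{rank}\Phi\le\#\{\text{zeros of }v\text{ on }\mathbb T\},$$
where zeros are counted with multiplicity.

Our problem is to describe $\mu_s$ and its number of lines $M=M(s)=\#\operatorname{supp}\mu_s$. A sinusoid with frequency in $(0,\pi)$ contributes two lines.

## 4 Main Results

All results of this section hold for both criteria. Put
$$m=\Big\lfloor\frac{\log s}{\log(1/\lambda)}\Big\rfloor,\qquad \varphi_k=\frac{k\ell_kq^k}{1-q^{2k}}\quad(k\ge1),$$
and let $\mu^\circ$ be the uniform (white) spectrum.

### 4.1 Deviation from White Noise

**Theorem 1.** As $s\to\infty$, the moments of $\mu_s$ satisfy $mr_k\to\varphi_k/p$ for every $k\ge1$. Moreover,
$$0\le\mathcal J_p(\mu^\circ)-\mathcal J_p(\mu_s)=O(1/m).$$

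### 4.2 The Threshold

**Theorem 2.**

1. If $\beta<q$, then for all sufficiently large $s$ the spectrum $\mu_s$ has a positive analytic density. Uniformly in $\omega$,
$$\frac{d\mu_s}{d\mu^\circ}(e^{i\omega})=1+\frac{2}{pm}\sum_{k\ge1}\varphi_k\cos k\omega+o(1/m).$$
2. If $\beta>q$, then for all sufficiently large $s$ we have $v\not\equiv0$, and $\mu_s$ has finite support.

By Proposition 1, the two cases have different consequences for the finite problem at a fixed large $s$. In the first, the rank of the optimal regression matrix tends to infinity with $n$ and $N$. In the second it stays bounded, so the unregularized least squares problem becomes singular.

### 4.3 The Number of Lines

**Assumption 2.** $f$ extends meromorphically to a neighborhood of $q\le|z|\le1/q$ and has no zero of modulus $q$.

**Theorem 3.** Let $\beta>q$ and let Assumption 2 hold. Let $d$ be the number of zeros of $f$ in $q<|z|<1$, counted with multiplicity. Let $\nu$ be the largest multiplicity of a zero of modulus $\beta$. Then, as $s\to\infty$,
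$$M(s)=\frac{\log s-\nu\log\log s}{\log(\beta/q)}+O(1),\tag{2}$$
and the support points become uniformly distributed on $\mathbb T$. For each sufficiently large $s$, every optimal input of the finite problem satisfies $M\le\operatorname{rank}\Phi\le2M+2d$ once $n$ and $N$ are large enough.

The leading coefficient in (2) is the same for both criteria, and it diverges as $\beta\downarrow q$.

## 5 Optimal Input for Particular Kernels

### 5.1 DC and TC Kernels

A scale factor in the kernel can be absorbed into $s$. The DC kernel has $\kappa_k=\rho^{|k|}$ with $|\rho|<1$, and the TC kernel $P_{jk}=\lambda^{\max(j,k)}$ is the case $\rho=q$. Here
$$f(z)=\frac{1-\rho^2}{(1-\rho z)(1-\rho/z)},\qquad\beta=0,\qquad\varphi_k=\frac{(\rho q)^k}{1-\lambda^k}.$$
So the optimal spectrum is continuous at high SNR. The next theorem, which covers all DC kernels with $\rho\neq0$, describes how the lines disappear under $D$-optimality.

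**Theorem 4.** Let $p=1$, let $f$ be rational with $f(\infty)=0$, and let $\beta<q$. There is $s_c\in(0,\infty)$ such that $M(s)<\infty$ for $s<s_c$, $M(s)\to\infty$ as $s\uparrow s_c$, and $M(s_c)=\infty$.

**Theorem 5.** There is an absolute constant $C_0$ such that, for $p=1$ and the TC kernel with any $\lambda\in(0,1)$,
$$M(s)<\infty\ \text{ if }\ (1-\lambda)s<2\lambda/9,\qquad M(s)=\infty\ \text{ if }\ (1-\lambda)s>C_0 .$$

For $\lambda\ge1/2$, the critical value $s_c$ is therefore within absolute factors of the memory length $1/(1-\lambda)$.

### 5.2 Stable Spline Kernel

For $0<\alpha<1$, the SS kernel is
$$P_{jk}=\tfrac12\alpha^{j+k+\max(j,k)}-\tfrac16\alpha^{3\max(j,k)}.$$

**Corollary 1.** For either criterion and all sufficiently large $s$, the optimal spectrum for the SS kernel has a positive analytic density if $\alpha>(3-\sqrt5)/2$, and has finite support if $\alpha\le(3-\sqrt5)/2$. When $\alpha<(3-\sqrt5)/2$, formula (2) holds with $\nu=1$, $q=\alpha^{3/2}$ and $\beta+\beta^{-1}=2(\alpha^{1/2}+\alpha^{-1/2})$.

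### 5.3 Gaussian Correlation

**Example 1.** Let $\kappa_k=\rho^{k^2}$ with $0<\rho<1$. By Jacobi's triple product, $f$ is positive on $\mathbb T$, and its zeros in $0<|z|<1$ are $-\rho,-\rho^3,\dots$. Hence $\beta=\rho$. At high SNR the optimal spectrum is continuous if $\rho<q$ and is a finite multisine if $\rho>q$. Both types thus occur for every envelope $q$.

## 6 Conclusions

Under Assumption 1, and when $\beta\ne q$, the sign of $\beta-q$ determines whether the optimal input at high SNR is a finite multisine or has a continuous spectrum. Under Assumption 2, the number of lines in the first case is determined up to a bounded error. We have not settled the general boundary case $\beta=q$, nor whether the type changes only once as $s$ increases. The $E$-criterion and nonperiodic inputs are not treated.

## Appendix A

Here and in Appendix B, $C$ denotes constants independent of $s$.

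### A.1 Proof of Proposition 1

The entries of $RTR$ are bounded by $q^{j+k}$. So $\mu\mapsto K$ is continuous from the weak topology to the trace norm. This map is also affine and injective.

Consider the segment from $\mu$ to $\mu'\ne\mu$. Let $\dot K\neq0$ be the increment of $K$, and put $W=(I+sK)^{-1}$. The derivative of $\mathcal J_p$ at $\mu$ is $-\int Y^p[z]\,d(\mu'-\mu)$. The second derivatives for $p=1,2$ are
$$s^2\|W^{1/2}\dot KW^{1/2}\|_{\rm HS}^2\quad\text{and}\quad2s^3\|W^{1/2}\dot KWL^T\|_{\rm HS}^2,$$
where HS denotes the Hilbert–Schmidt norm. Both are positive, since $L^T$ has dense range. Strict convexity, joint continuity in $(s,\mu)$ and compactness give part 1.

Taking $\mu'=(\delta_z+\delta_{\bar z})/2$ gives $v\ge0$. Since $\int v\,d\mu_s=0$, $v$ vanishes on the support. From $Y\preceq sP$ we get $X_{jk}=O(q^{j+k})$ for fixed $s$, so $v$ is analytic in $q<|z|<1/q$. This proves part 2.

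The finite criteria converge to $\mathcal J_p$ uniformly on $\mathcal M$, and every $\mu\in\mathcal M$ is a limit of feasible spectra. Hence their minimizers converge to $\mu_s$. The rank of $\Phi$ is the smaller of $n$ and the support size. Support size is weakly lower semicontinuous, which gives the lower bound.

By the same derivative calculation, the finite analogue of $v$ vanishes on the support of the finite optimizer. It converges to $v$ locally uniformly in $q<|z|<1/q$. If $v\not\equiv0$, Hurwitz's theorem gives the upper bound, which is trivial otherwise. ∎

### A.2 Proof of Theorem 1

The limit is Lemma B2(c). Convexity and Lemmas B1 and B2(c) give
$$\mathcal J_p(\mu^\circ)-\mathcal J_p(\mu_s)\le\sum_{k\ne0}d_k(X^\circ)r_k\le C/m .\qquad∎$$

### A.3 Proof of Theorem 2

*Part 2.* Fix $t_0\in(1,t)$, with $t$ as in Appendix B. By Lemmas B2 and B3, for large $s$ the function $c+e(z)$ has no zero in $|z|\ge t_0/q$. If $v\equiv0$, then (B.6) gives
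$$\frac1{f(qz)}=\frac{s\Psi(z)}{c+e(z)},\qquad t_0/q<|z|<t/q .$$
The right side is analytic in $t_0/q<|z|<1/\lambda$. So $1/f$ is analytic in $1\le|z|<1/q$, which means $\beta\le q$. Hence $\beta>q$ forces $v\not\equiv0$, and the support is finite by Proposition 1.

*Part 1.* Assumption 2 holds with $d=0$. By Lemma B4, the support is infinite for all large $s$, so $v\equiv0$. Take $\eta$ as in that lemma. By (B.6), in $1/q<|z|<1/\lambda$,
$$\mathcal I(z)=Y^{p-1}(\lambda z,1/z)-\frac{c+e(z)}{sf(qz)} .$$
The right side is analytic in $1/q<|z|\le\eta$. On $|z|=\eta$ it equals $(1-\lambda)^{-1}+O(1/m)$. For $k\ge1$, expanding the Cauchy kernel in $\mathcal I$ shows that the coefficient of $z^k$ on the left is
$$\lambda^k\int\bar\zeta^kX(\zeta,\lambda/\zeta)\,d\mu_s(\zeta).$$

Put $t_1=\lambda\eta\in(1,1/q)$. Lemma B2(b) and Cauchy's estimates give
$$(1-\lambda)X(\zeta,\lambda/\zeta)=1+\sum_l\epsilon_l\zeta^l,\qquad|\epsilon_l|\le Ct_1^{-|l|}/m .$$
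Comparing coefficients therefore yields
$$\Big|r_k+\sum_l\epsilon_lr_{k-l}\Big|\le Ct_1^{-k}/m,\qquad k\ge1 .$$

Fix $t_2\in(1,t_1)$ and $\Lambda\ge1$. Put $w_k=\min(t_2^{|k|},\Lambda)$ and $S=\sup_{k\ne0}w_k|r_k|<\infty$. Since $w_k\le t_2^{|l|}w_{k-l}$, we obtain $S\le C(1+S)/m$, with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ gives $|r_k|\le Ct_2^{-|k|}/m$ for all $k\neq0$ and large $s$.

So $\mu_s$ has an analytic density equal to $1+O(1/m)$. The expansion follows from Theorem 1 and dominated convergence. ∎

### A.4 Proof of Theorem 3

By Theorems 1 and 2, $M$ is finite for large $s$ and tends to infinity. Given any sequence $s\to\infty$, pass to the subsequence of Lemma B4. Let $\nu_i$ be the multiplicity of $z_i$. By (B.6), $v-(c+e)$ vanishes to order at least $\nu_i$ at $z_i$. Hence, for $0\le j<\nu_i$,
$$H_s^{(j)}(z_i)=\frac cs\,\frac{d^j}{dz^j}\Big[(\lambda z)^{-M}\Gamma_s(z)\big(1+e(z)/c\big)\Big]_{z=z_i}.$$

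Near $z_i$, the analytic function $\Gamma_s(1+e/c)$ is bounded above and away from zero. The term in which all derivatives fall on $z^{-M}$ therefore dominates, and
$$|H_s^{(j)}(z_i)|\asymp(m/s)M^j|\lambda z_i|^{-M}.$$

The maximum of the left side over $i$ and $j<\nu_i$ has a finite limit, which is positive by Lemma B4(c). The smallest value of $|\lambda z_i|$ is $q/\beta$. Thus
$$(m/s)\,M^{\nu-1}(\beta/q)^M\asymp1 .$$
Every sequence has such a subsequence, so this relation holds for all large $s$. Taking logarithms gives first $M\asymp\log s$ and then (2). The other claims follow from Lemma B4(a), Weyl's criterion and Proposition 1. ∎

### A.5 Proof of Theorem 4

Suppose that $\mu_s$ has finite support. Then (B.6) continues $v$ meromorphically to $|z|>1/q$. At infinity we have $e=0$, $\Psi=1/(1-\lambda)$ and $f=0$. So $v(\infty)=c>0$. Together with Proposition 1, this shows that $M(s)=\infty$ exactly when $v\equiv0$.

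The set of such $s$ is closed by continuity, and it contains all large $s$ by Theorem 2. It contains no small $s$, because as $s\to0$,
$$Y[z]/s\to P[z]=(1-\lambda)^{-1}\sum_k\kappa_kq^{|k|}z^k,$$
which is not constant. Let $s_c$ be the minimum of this set. Lower semicontinuity of the support size gives $M(s)\to\infty$ as $s\uparrow s_c$. ∎

### A.6 Proof of Theorem 5

Put $\varepsilon=1-\lambda$. All constants in this proof are absolute. Under the TC prior, the increments $\theta_j-\theta_{j+1}$ are independent with variances $\varepsilon\lambda^j$. Hence $\|L^{-1}a\|^2=\sum_j(a_j-a_{j+1})^2/(\varepsilon\lambda^j)$ for finitely supported $a$.

*Step 1: small $s$.* Apply (B.2) with $x=\mathbf e_j$ and $a=\mathbf e_j+\frac12\mathbf e_{j-1}$, where $\mathbf e_{-1}=0$. Then $|a(\zeta)|^2\le9/4$ on $\mathbb T$ and $\|L^{-1}a\|^2\le(1+\lambda/2)/(\varepsilon\lambda^j)$. Summing the resulting bounds on $Y_{jj}$ gives
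$$\operatorname{Tr}Y\ge\frac{s}{1+\lambda/2+9s\varepsilon/4}.$$
If $v\equiv0$, then $\operatorname{Tr}Y=Y[-1]\le sP[-1]=s/(1+\lambda)$. This is impossible when $s\varepsilon<2\lambda/9$.

*Step 2: a consequence of finite support.* Suppose $M<\infty$. In Lemma B3 we have $h(z)=T_f\mathbf e_0/(z-1)$, so
$$v(z)=c+\frac{Y(0,1/z)}{z-1}-\frac{s\,(1-\varepsilon\mathcal I(z))}{(1-\lambda z)(1-1/z)}.\tag{A.1}$$

Form $U$ as in (B.7), with $\chi(z)=1-\lambda z$. It is analytic in $\mathbb C\setminus\{0\}$, invariant under $z\mapsto1/z$, and asymptotic to $-c\lambda^{M+1}z$ at infinity. Hence $U=c\lambda^{M+1}(w_0-z-1/z)$, and $U(1)\ge0$ gives $w_0\ge2$. For real $z<-1/\lambda$ we then have $U>0$, and the factors multiplying $v$ in (B.8) are positive. So $v(z)>0$ there.

The function $Y(y,\bar y)$ is subharmonic, so it is at most $c$ on the closed unit disc. By the Cauchy–Schwarz inequality and $YTY\preceq Y$, for real $z<-1/\lambda$,
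$$|Y(0,1/z)|\le c,\qquad|\mathcal I(z)|\le\frac{\sqrt c}{\lambda|z|-1}.$$
Choosing $\lambda z=-1-2\varepsilon\sqrt c$ in (A.1) gives
$$s<12c\,(1+\varepsilon\sqrt c).\tag{A.2}$$

*Step 3: a bound on $c$.* Conditioning the prior on $k$ coefficients leaves the covariance $L\Pi L^T$, where $\Pi$ is an orthogonal projection of codimension $k$. Splitting the trace $c=\operatorname{Tr}\big(sK(I+sK)^{-1}\big)$ along $\Pi$ gives
$$c\le k+s\max_{z\in\mathbb T}(L\Pi L^T)[z].$$

Choose $\Lambda=2^{i_0}\in[1/\varepsilon,2/\varepsilon)$, so that $\lambda^\Lambda\le e^{-1}$. Condition on $\theta_0,\dots,\theta_{j_0}$. For $0\le i\le i_0$, condition also on every $2^i$th coefficient in the interval $(j_0+2\Lambda i,\,j_0+2\Lambda(i+1)]$. Then $k\le j_0+1+4\Lambda$.

The gaps and the final tail are conditionally independent. Interval $i$ has at most $2\Lambda/2^i$ gaps. Each contains fewer than $2^i$ coefficients, of conditional variance at most $2^i\varepsilon\lambda^{j_0}e^{-2i}$. So the interval contributes at most $4(4/e^2)^i\lambda^{j_0}$ to the conditional variance of $\sum_j\theta_jz^j$. The tail contributes at most $\lambda^{j_0+2\Lambda i_0}/(1-q)^2\le4\lambda^{j_0}$. Thus
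$$c\le j_0+1+8/\varepsilon+Cs\lambda^{j_0}.$$

If $s\varepsilon\ge3$, take $j_0=\lceil\varepsilon^{-1}\log(s\varepsilon)\rceil$ to get $c\le C\varepsilon^{-1}\log(s\varepsilon)$. Then (A.2) gives $s\varepsilon\le C\log^{3/2}(s\varepsilon)$, which bounds $s\varepsilon$. ∎

### A.7 Proof of Corollary 1

Put $x=\sqrt\alpha$ and $w=z+1/z$. Then $q=x^3$, $\kappa_k=x^{|k|}/2-x^{3|k|}/6$, and
$$f(z)=\frac{(1-x^2)^3\,\big(2(1+x^2)+xw\big)}{6\,(1+x^2-xw)(1+x^6-x^3w)} .$$
The only zero in $0<|z|<1$ is the simple zero $-\beta$, where $\beta+1/\beta=2(x+1/x)$. So $\beta>q$ exactly when $\alpha+1/\alpha>3$, that is, when $\alpha<(3-\sqrt5)/2$. Theorems 2 and 3 cover everything except $\beta=q$.

In that case, suppose that $v\equiv0$ with $s$ large. The function $f(qz)$ is positive on $(-1/\lambda,-1/q)$ and has a simple zero at $-1/\lambda$. Since $\Psi=(c+e)/(sf(qz))$, the product $(1+\lambda z)\Psi(z)$ has a positive limit as $z\downarrow-1/\lambda$. By dominated convergence in the definition of $\Psi$, this limit is $-\mu_s(\{-1\})X(-1,-\lambda)$. That is nonpositive by Lemma B2(b), a contradiction. ∎

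## Appendix B

Fix $t\in(1,1/q)$ such that $f$ is analytic with positive real part on $1/t\le|z|\le t$. Put $F(z)=\exp(\ell_0/2+\sum_{k\ge1}\ell_kz^k)$, so that $f(z)=F(z)F(1/z)$. We identify sequences with their generating functions. The $\mathbf e_j$ are the coordinate vectors, and $\|\cdot\|$ is the $\ell^2$ or operator norm.

Let $(T,Y)$ and $(\tilde T,\tilde Y)$ belong to two spectra, and let $\Delta=T-\tilde T$. The definition of $Y$ gives
$$Y=sP(I-TY),\quad\tilde Y-Y=Y\Delta\tilde Y=\tilde Y\Delta Y,\quad YTY\preceq Y,\quad YR^{-2}Y\preceq CsY.\tag{B.1}$$
The matrices $T$ and $\Delta$ may be unbounded on $\ell^2$, but their entries are bounded. For fixed $s$ we have $Y_{jk}=O(q^{j+k})$, so the products with $T$ and $\Delta$ below converge absolutely.

For real $a$ in the range of $L$ and any bounded real sequence $x$, the Cauchy–Schwarz inequality with weight $I+sK$ gives
$$|a^Tx|^2\le\Big(\int|a(\zeta)|^2d\mu+s^{-1}\|L^{-1}a\|^2\Big)\,x^TYx .\tag{B.2}$$

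For $\tau\ge1$, sequences $x$ and matrices $B$, define
$$\|x\|_\tau=\sum_k\tau^{|k|}|x_k|,\quad\|B\|_\tau=\sum_k\tau^{|k|}\sup_j|B_{j+k,j}|,\quad|B|_\tau=\sum_{j,k}\tau^{|j-k|}|B_{jk}| .$$
The first two norms are submultiplicative. We also have $\|B\|_\tau\le|B|_\tau$ and $|B_1BB_2|_\tau\le\|B_1\|_\tau|B|_\tau\|B_2\|_\tau$. If $\tau\ge1/q$, then $\|B\|_\tau$ bounds the operator norms of $B$ and $R^{\mp1}BR^{\pm1}$.

Let $E=E_m$. For the white spectrum write $Y^\circ=I-(I+sP)^{-1}$ and $X^\circ=(Y^\circ)^p$.

**Lemma B1.** There are $\tau>1/q$ and $\vartheta>0$ such that, for $s\ge1$,
$$\tau^{|j-k|}|(Y^\circ-E)_{jk}|\le Cq^{\vartheta\max(|j-m|,|k-m|)}.\tag{B.3}$$
In particular, $|Y^\circ-E|_\tau$ and $|X^\circ-E|_\tau$ are bounded. Moreover, $d_k(X^\circ)\to\varphi_k$ as $s\to\infty$, for each $k\ge1$.

*Proof.* Since $P$ lies between two positive multiples of $R^2$, we have $Y^\circ_{jj}\le C\lambda^{j-m}$ and $1-Y^\circ_{jj}\le C\lambda^{m-j}$. Both $Y^\circ$ and $I-Y^\circ$ are positive contractions, so
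$$|(Y^\circ-E)_{jk}|\le Cq^{\max(|j-m|,|k-m|)} .$$

We next conjugate by exponential weights, as in Combes & Thomas (1973). Let $R'=\operatorname{diag}((q/t)^j)$ and $G=(t^{j-k}\kappa_{j-k})$. Then
$$(I+sP)R'=R'G(G^{-1}+sR^2).$$
The symmetric part of $G$ is bounded below by a positive constant, and hence so is that of $G^{-1}$. Therefore $(G^{-1}+sR^2)^{-1}$ is bounded uniformly in $s$. By symmetry of $Y^\circ$, this gives $|(Y^\circ-E)_{jk}|\le C(q/t)^{|j-k|}$. A weighted geometric mean of the two bounds gives (B.3), with $\tau=(t/q)^{1-\vartheta}$ and $\vartheta$ small.

For the limit, let $V$ be the shift $(Vx)_j=x_{j+k}$. Direct calculation gives $VP-\lambda^kPV=VPE_k$. Multiply by $s(I+sP)^{-1}(Y^\circ)^{p-1}$ and take traces. Since $VP=q^kRVT_fR$,
$$(1-\lambda^k)\,d_k(X^\circ)=q^k\sum_{j<k}\big(RX^\circ R^{-1}\,T_f^{-1}VT_f\big)_{jj}.$$
By (B.3), $RX^\circ R^{-1}\to I$ weakly.

Let $T_F$ be the lower triangular Toeplitz matrix of $F$. Then $T_f=T_F^TT_F$, and $V$ commutes with $T_F^T$. So $T_f^{-1}VT_f=T_F^{-1}VT_F$, and the sum tends to $\sum_{l<k}(k-l)F_{k-l}(1/F)_l$. This is the coefficient of $z^k$ in $zF'/F$, namely $k\ell_k$. ∎

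**Lemma B2.** At the optimal spectrum, as $s\to\infty$:

(a) $\|R^{-1}YR\|\le C$ and $c=m+O(1)$.

(b) $Y^i(x,y)=(1-xy)^{-1}+O(1/m)$ for $i=0,1,2$, locally uniformly in $|x|<1/q$, $|y|<q$.

(c) For $k\ge1$, $|r_k|\le Cq^{-k}/m$ and $mr_k\to\varphi_k/p$.

*Proof.* We construct a spectrum that almost satisfies the optimality condition and compare it with $\mu_s$.

*Step 1: construction.* Choose $\delta\in(0,1)$ with $q\tau^{1-\delta}>1$, and let $m'=\lfloor(1-\delta)m\rfloor$. Consider real even sequences $x$ supported on $0<|k|\le m'$ with $\|x\|_\tau\le C_1/m$. For large $m$, the function $1+x(z)$ is a positive density. Its matrix $Y$ is
$$Y_x=(I+Y^\circ\Delta_x)^{-1}Y^\circ,\qquad\Delta_x=(x_{j-k}).$$

Expand $Y_x^p$ in a Neumann series. Replacing $Y^\circ$ by $E$ in the linear terms changes them by a linear map of $x$ of norm at most $C$, from $\|\cdot\|_\tau$ to $|\cdot|_\tau$. Since $|Y^\circ|_\tau\le Cm$, the higher terms have Lipschitz constant at most $CC_1$. Hence
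$$d_k(Y_x^p)=d_k(X^\circ)-p\,(m-|k|)_+x_k+\mathcal R_k(x),$$
where $\mathcal R(0)=0$ and $\mathcal R$ has Lipschitz constant at most $C(1+C_1)$ in $\|\cdot\|_\tau$.

Fix $C_1$ large and then take $m$ large. Because $m-|k|\ge\delta m$, the map
$$x_k\mapsto\frac{d_k(X^\circ)+\mathcal R_k(x)}{p\,(m-|k|)},\qquad0<|k|\le m',$$
is a contraction of the ball into itself. Let $x$ be its fixed point, and mark the associated objects by a tilde. Then
$$\tilde X[z]=\tilde c+\psi_0(z),\qquad\tilde c=m+O(1),\qquad\|\psi_0\|_\tau\le C,$$
and $\psi_0$ contains only powers $z^k$ with $|k|>m'$. Also $\|\tilde Y-Y^\circ\|_\tau\le C/m$, and $mx_k\to\varphi_k/p$ for each $k\ge1$.

*Step 2: comparison.* Put $\Theta=\operatorname{Tr}(\tilde Y\Delta Y\Delta\tilde Y)\ge0$. By (B.1),
$$\operatorname{Tr}\big((\tilde X-X)\Delta\big)=\begin{cases}\operatorname{Tr}(\tilde Y\Delta Y\Delta)\ge\Theta/\|\tilde Y\|,&p=1,\\ \Theta+\operatorname{Tr}(\tilde Y\Delta Y^2\Delta)\ge\Theta,&p=2.\end{cases}$$
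Optimality gives $\operatorname{Tr}(X\Delta)=\int v\,d\tilde\mu\ge0$. Therefore
$$0\le\operatorname{Tr}(X\Delta)\le\int\psi_0\,d(\mu_s-\tilde\mu)-\Theta/C.\tag{B.4}$$

Let $b=\tilde Y\mathbf e_0$. By (B.3) and Step 1, $\|b-1\|_\tau\to0$. Given a real even $\psi$ with $\|\psi\|_{1/q}<\infty$, write
$$\frac{\psi(z)}{b(z)b(1/z)}=a_0(z)+a_0(1/z)$$
with $a_0$ a power series, and put $a=ba_0$. Then $\|a\|_1\le C\|\psi\|_1$ and $\|L^{-1}a\|\le C\|a\|_{1/q}\le C\|\psi\|_{1/q}$. Moreover,
$$\int\psi\,d(\mu_s-\tilde\mu)=2a^T\Delta b,\qquad(\Delta b)^TY\Delta b\le\Theta .$$
So (B.2) gives
$$\Big|\int\psi\,d(\mu_s-\tilde\mu)\Big|\le C\big(\|\psi\|_1+s^{-1/2}\|\psi\|_{1/q}\big)\sqrt\Theta.\tag{B.5}$$

For $\psi=\psi_0$ the bracket is at most $C\tau^{-m'}$, because $q^{-m'}\le\sqrt s$. By (B.4), both $\Theta$ and $\operatorname{Tr}(X\Delta)$ are $O(\tau^{-2m'})$. By (B.1),
$$\|R^{-1}(Y-\tilde Y)\|_{\rm HS}^2\le Cs\Theta\le C(q\tau^{1-\delta})^{-2m},$$
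which is exponentially small in $m$.

*Step 3: conclusions.* We now have $R^{-1}YR=R^{-1}Y^\circ R+O(1/m)$ in operator norm, which proves the first claim of (a). Since $R$ is Hilbert–Schmidt, $X-\tilde X\to0$ in trace norm. Also $\int\psi_0\,d\tilde\mu=0$. Hence
$$c=\operatorname{Tr}(X\tilde T)+\operatorname{Tr}(X\Delta)=\tilde c+o(1).$$

By (B.3), $R^{-1}YR$ maps the vector $((y/q)^k)_k$ to itself up to $O(1/m)$. So does its square. Pairing with $((qx)^j)_j$ gives (b).

Finally, (B.5) with $\psi=z^k+z^{-k}$ gives $|r_k-x_k|\le Cq^{-k}\tau^{-m'}$, and (c) follows. ∎

**Lemma B3.** For every $s$, the function $v$ is analytic in $q/t<|z|<t/q$. For $1/q<|z|<t/q$,
$$v(z)=c+e(z)-sf(qz)\Psi(z),\tag{B.6}$$
where
$$\Psi(z)=Y^{p-1}(\lambda z,1/z)-\mathcal I(z),\qquad\mathcal I(z)=\int\frac{X(\zeta,1/z)}{1-\lambda z\bar\zeta}\,d\mu_s(\zeta),$$
$$e(z)=h(z)^TT_f^{-1}(R^{-1}XR)\big((qz)^{-k}\big)_{k\ge0},\qquad h_l(z)=\sum_{i\ge1}\kappa_{l+i}(qz)^{-i}.$$
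These functions have the following properties.

- $e$ is analytic in $|z|>1/q$ and vanishes at infinity. As $s\to\infty$, it is uniformly bounded on $|z|\ge t_0/q$ for each $t_0>1$.
- $\Psi$ is analytic in $1/q<|z|<q^{-3}$ outside $\lambda^{-1}\operatorname{supp}\mu_s$. For $p=1$ the upper bound on $|z|$ is not needed.
- As $s\to\infty$, $\Psi\to(1-\lambda)^{-1}$ locally uniformly in $1/\lambda<|z|<q^{-3}$.

*Proof.* By (B.1), $X=sPB$, where $B=Y^{p-1}-TX$ has bounded entries. For $1/q<|z|<t/q$, the sum $\sum_{j,l,k}P_{jl}B_{lk}z^{j-k}$ converges absolutely. Together with the symmetry of $X$, this proves the analyticity of $v$. In the same range,
$$\sum_{j\ge0}z^jP_{jl}=f(qz)(\lambda z)^l-q^lh_l(z).$$
Multiply by $sB_{lk}z^{-k}$ and sum. Since $B(\lambda z,1/z)=\Psi(z)$ and $sRB=T_f^{-1}R^{-1}X$, we obtain (B.6).

Analyticity of $e$ and $\Psi$ is read from their definitions, and the bound on $e$ follows from Lemma B2(a). By Lemma B2(b,c), for $|z|>1/\lambda$,
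$$\mathcal I(z)\to\int\frac{d\mu^\circ(\zeta)}{(1-\zeta/z)(1-\lambda z\bar\zeta)} .$$
This integral is zero, because the integrand contains only positive powers of $\zeta$. Finally, $Y^{p-1}(\lambda z,1/z)\to(1-\lambda)^{-1}$ by Lemma B2(b). ∎

For the last lemma let Assumption 2 hold. Choose $\eta\in(1/\lambda,q^{-3})$ such that $f(qz)$ is meromorphic on $1/q\le|z|\le\eta$ and has no zeros or poles in $1/\lambda<|z|\le\eta$. Let $z_1,\dots,z_d$ be its zeros in $1/q<|z|<1/\lambda$, repeated according to multiplicity. We allow $d=0$.

**Lemma B4.** Suppose that $\operatorname{supp}\mu_s=\{\zeta_1,\dots,\zeta_M\}$ is finite along a sequence $s\to\infty$. Then $d\ge1$, and the following hold along a subsequence.

(a) $v$ has at most $2M+2d$ zeros on $\mathbb T$. For each $k\ge1$, the sum $\sum_i\zeta_i^k$ is bounded.

(b) There are Laurent polynomials $H_s$ of degree $d$, converging to a limit $H$, such that
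$$H_s(z)=s^{-1}(\lambda z)^{-M}\Gamma_s(z)v(z)$$
on fixed neighborhoods of the $z_i$. There $\Gamma_s$ and $1/\Gamma_s$ are analytic and uniformly bounded.

(c) $H$ does not vanish at all the $z_i$ with their full multiplicities.

*Proof. Step 1: removing known zeros and poles.* Continue $F$ by $F(z)=f(z)/F(1/z)$, and put
$$Z(z)=\prod_{i=1}^d(1-z/z_i),\qquad\chi(z)=\frac{Z(z)}{F(qz)},\qquad A(z)=\prod_{i=1}^M(1-\zeta_iz).$$
All three have real coefficients, and $A(z)=\pm z^MA(1/z)$. The function $\chi$ is analytic in $|z|\le\eta$. It is nonzero on $|z|\le1/q$ and at the $z_i$.

Continue $v$ meromorphically by (B.6) and by $v(1/z)=v(z)$. Define
$$U(z)=v(z)\chi(z)\chi(1/z)\,\frac{A(\lambda z)A(\lambda/z)}{A(z)A(1/z)}.\tag{B.7}$$
The factor $\chi(z)$ cancels the poles of $f(qz)$, and $A(\lambda z)$ cancels those of $\Psi$. Since $v\ge0$ on $\mathbb T$, each $\zeta_i$ is at least a double zero of $v$. So $U$ is analytic on $1/\eta\le|z|\le\eta$. It is nonnegative on $\mathbb T$ and satisfies $U(1/z)=U(z)$.

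For $|z|>1/\lambda$,
$$U=\lambda^MQ(z)\chi(z)\chi(1/z)v(z),\qquad Q(z)=\frac{A(1/(\lambda z))A(\lambda/z)}{A(1/z)^2},\tag{B.8}$$
and
$$\log Q(z)=-\sum_{k\ge1}\frac{(1-\lambda^k)^2}{k}\Big(\sum_i\zeta_i^k\Big)(\lambda z)^{-k}.\tag{B.9}$$
By Lemmas B2 and B3, locally uniformly in $1/\lambda<|z|\le\eta$,
$$\frac{U}{s\lambda^MQ}\to-\frac{Z(z)G(z)}{1-\lambda},\qquad G(z)=F\big(1/(qz)\big)\chi(1/z).\tag{B.10}$$
Here $G$ is analytic and nonzero on $|z|\ge1/q$, and $G(\infty)=1$.

*Step 2: counting the remaining zeros.* For each $\eta'\in(1/\lambda,\eta]$, (B.10) shows that $U$ eventually has winding number $d$ on $|z|=\eta'$. As a function of $w=z+1/z$, $U$ is analytic inside the corresponding ellipse. It therefore has exactly $d$ zeros $w_i$ there. Thus
$$U=H_s\exp(g),\qquad H_s(z)=\pm\prod_{i=1}^d(z+1/z-w_i),$$
where $H_s\ge0$ on $\mathbb T$ and $g=g_0+\sum_{k\ge1}g_k(z^k+z^{-k})$ has real coefficients. This gives the zero count in (a).

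Pass to a subsequence on which $H_s\to H$. The zeros of $H$ lie in $\lambda\le|z|\le1/\lambda$. Hence $\Omega=-ZG/((1-\lambda)H)$ is analytic and nonzero in $|z|>1/\lambda$, including infinity. By (B.10), up to integer multiples of $2\pi i$,
$$g-\log(s\lambda^M)-\log Q-\log\Omega\to0$$
locally uniformly in $1/\lambda<|z|\le\eta$.

*Step 3: comparing Laurent coefficients.* Positive powers of $z$ occur only in $g$. So $\sup_{k\ge1}|g_k|\eta^k\to0$, and $g-g_0\to0$ locally uniformly in $1/\eta<|z|<\eta$.

The constant terms give $\exp(g_0)/(s\lambda^M)\to\Omega(\infty)$. Since $g_0$ is real,
$$\Omega(\infty)>0.\tag{B.11}$$

It follows that $\log Q$ is bounded on each circle $|z|=\eta'\in(1/\lambda,\eta)$. By (B.9), $|\sum_i\zeta_i^k|\le C_{\eta'}k(\lambda\eta')^k$. This completes (a). It also shows that $\log A$ is uniformly bounded on compact subsets of the unit disc. Statement (b) now follows from (B.7), with
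$$\Gamma_s=\pm s\lambda^M\exp(-g)\,\chi(z)\chi(1/z)\frac{A(\lambda z)A(\lambda/z)}{A(1/z)^2}.$$

*Step 4: the sign.* Suppose that $d=0$ or that (c) fails. By symmetry and degree, $H=c_0Z(z)Z(1/z)$ for a nonzero constant $c_0$. Since $H\ge0$ on $\mathbb T$, we have $c_0>0$. But then $\Omega(\infty)=-1/((1-\lambda)c_0)<0$, which contradicts (B.11). ∎
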